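# Expected Approximation Errors of Models with Unique Maximum Likelihood Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For many standard models on $N$ states, the expected Kullback-Leibler divergence of a uniformly random target is close to $1-\gamma$. Space-filling curves show that small dimension alone cannot be the reason. We prove that small dimension is enough as soon as maximum likelihood estimates are unique. Every closed model with unique estimates and topological dimension $d$ has expected error at least $1-\gamma-C(d+1)/N$, where $C$ is an absolute constant. The order $d/N$ is optimal, and no parametrization, smoothness or convexity is assumed. The result extends to Dirichlet priors with parameters bounded from below. A second, explicit bound shows that the expected error of such models can tend to zero only if $d/N\to1$.

## 1 Introduction

Let $\Delta$ be the simplex of probability distributions on $N$ states. The error made in approximating a target $p\in\Delta$ by a model $\mathcal M\subseteq\Delta$ is
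$$D(p\|\mathcal M)=\inf_{q\in\mathcal M}D(p\|q),\qquad D(p\|q)=\sum_i p_i\log\frac{p_i}{q_i}.$$
The minimizers $q$ are the maximum likelihood estimates of $p$.

Most work on this function concerns its maximum; see [1, 11] and the references there. Montúfar and Rauh [9] studied its expectation $\langle D(p\|\mathcal M)\rangle$ under Dirichlet priors, using integrals of Wolpert and Wolf [14]. They treated several classes of exponential families whose estimates have a closed form. For the uniform prior they found the same limit $1-\gamma\approx0.4228$ in each class, where $\gamma$ is Euler's constant. This is also the limit for the model consisting of the uniform distribution alone. They suggested that low-dimensional models behave like this in general, and observed that space-filling curves prevent the suggestion from being a theorem.

A curve that nearly fills the simplex has distant parts that fit some target equally well. We ask: *Are such ties the only way to beat $1-\gamma$? How much can $d$ dimensions lower the expected error if every target has exactly one estimate?*

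We show that they lower it by at most a constant times $d/N$. This holds for arbitrary closed sets, with $d$ the topological dimension. Partition models attain this order. Hence the best expected error tends to $1-\gamma$ exactly when $d=o(N)$. We also show that it tends to zero exactly when $d=N-o(N)$.

The quantity we bound is an analogue of an expected log-likelihood ratio. For independent samples, related bounds that are linear in the number of parameters are known for exp-concave losses [7], while a logarithmic factor enters the worst-case bound for logistic regression [3]. Both settings come with parameters in which the loss is convex. We know of no earlier bound that assumes only uniqueness.

Section 2 describes the models and priors. The results are stated in Section 3 and discussed in Section 4. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Models with unique estimates

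Write $\Delta^\circ$ for the strictly positive distributions and $u$ for the uniform distribution. A *model* is a closed set $\mathcal M\subseteq\Delta$ that meets $\Delta^\circ$. Its *dimension* is the topological (covering) dimension of $\mathcal M\cap\Delta^\circ$. This is at most the Hausdorff dimension, and it is the usual dimension for manifolds and semialgebraic sets.

A model has *unique estimates* if $D(p\|\cdot)$ has exactly one minimizer on $\mathcal M$ for every $p\in\Delta^\circ$. Examples are:

- closures of exponential families, including all hierarchical models;
- closed convex models, and closed log-convex models [4];
- closures of families in which each $\log q_i$ is a concave function on a convex parameter domain, such as fully observed Bayesian networks with probit units (see Lemma 5);
- products of such models, and their mixtures with disjoint supports.

We use one fact from dimension theory, Alexandroff's theorem on $\varepsilon$-mappings [5, Section 1.10]. Suppose that a compact metric space $B$ admits, for every $\varepsilon>0$, a continuous map to a compact metric space of dimension at most $d$ whose fibres have diameter less than $\varepsilon$. Then $\dim B\le d$.

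### 2.2 Dirichlet prior

The prior $\mathrm{Dir}_{\boldsymbol\alpha}$ has density proportional to $\prod_i p_i^{\alpha_i-1}$. Put $\alpha=\sum_i\alpha_i$, and let $\bar p=\boldsymbol\alpha/\alpha$ be its mean. Let $X_i$ be independent gamma variables with shape $\alpha_i$ and mean one. Then
$$p_i=\frac{\alpha_iX_i}{\sum_j\alpha_jX_j}\tag{1}$$
has law $\mathrm{Dir}_{\boldsymbol\alpha}$ and is independent of the denominator.

Let $h(z)=\gamma+\frac{d}{dz}\log\Gamma(z+1)$, so that $0<h(z)-\log z-\gamma<1/(2z)$ for $z>0$. For $\boldsymbol\alpha=(a,\dots,a)$ we have [9, Theorem 1]
$$\langle D(p\|u)\rangle=\log N-h(Na)+h(a).\tag{2}$$

## 3 Expected divergences

**Theorem 1.** *For every $a>0$ there is a constant $C_a$ with the following property. Let $\mathcal M$ have unique estimates and dimension $d$. If $p\sim\mathrm{Dir}_{\boldsymbol\alpha}$ and $\alpha_i\ge a$ for all $i$, then*
$$\langle D(p\|\mathcal M)\rangle\ \ge\ \langle D(p\|\bar p)\rangle-C_a\frac d\alpha .$$
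*In the symmetric case $\boldsymbol\alpha=(a,\dots,a)$:*

- $\langle D(p\|\mathcal M)\rangle\ge h(a)-\log a-\gamma-\dfrac{C_ad+1/2}{Na}$.
- *If $u\in\mathcal M$, then $\langle D(p\|\mathcal M)\rangle=h(a)-\log a-\gamma+O\big((d+1)/N\big)$, uniformly over all such models.*

For $a=1$ the limit is $1-\gamma$. In particular, the limit found in [9] holds for all hierarchical models of dimension $o(N)$, decomposable or not.

We have not tried to make $C_a$ small. The next bound has no unspecified constant and remains informative in high dimension. Write $z_+=\max(z,0)$.

**Theorem 2.** *Let $\mathcal M$ have unique estimates and dimension $d=\kappa N$. If $p$ is uniformly distributed on $\Delta$, then*
$$\langle D(p\|\mathcal M)\rangle\ \ge\ B(\kappa)-\frac1{2N},\qquad B(\kappa)=\int_\kappa^\infty\Big[(e^{\kappa-t}-\kappa)_+-(1-t)_+\Big]\frac{dt}t .$$
*Moreover:*

- $B(\kappa)=1-\gamma-\kappa\log\log(1/\kappa)+O(\kappa)$ *as $\kappa\to0$;*
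- $B(\kappa)\ge(1-\kappa)^3/8$ *for $0\le\kappa\le1$.*

For $0\le d\le N-1$, let $e(N,d)$ be the infimum of the expected error under the uniform prior, taken over all models with unique estimates and dimension at most $d$.

**Corollary 3.** *We have*
$$1-\gamma-\frac{C_1d+1/2}{N}\ \le\ e(N,d)\ \le\ (1-\gamma)\Big(1-\frac dN\Big).$$
*For any sequence of dimensions $d_N$:*

- $e(N,d_N)\to1-\gamma$ *if and only if $d_N/N\to0$;*
- $e(N,d_N)\to0$ *if and only if $d_N/N\to1$.*

The geometric part of the proof also extends Rauh's worst-case bound for exponential families [11].

**Theorem 4.** *If $\mathcal M$ has unique estimates and dimension $d$, then $\sup_pD(p\|\mathcal M)\ge\log\frac N{d+1}$.*

## 4 Discussion

The heuristic of [9] now takes the following precise form.

- If a sequence of models has dimension $o(N)$ and its expected error under the uniform prior stays below $1-\gamma$ by a fixed amount, then for all large $N$ some positive target has two distinct maximum likelihood estimates.

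Uniqueness for almost every target would not suffice. A fine finite net in $\Delta^\circ$ has that property, has dimension zero, and has arbitrarily small error. Models with hidden variables generally have ties, so our results do not settle the conjecture on restricted Boltzmann machines in [9].

The main difficulty in the proof is that a unique estimate can still be very unstable. We therefore first subtract from the target a multiple of its own estimate. The resulting estimator has a Jacobian of trace at most $d$. An exact integral formula then recovers the original likelihood from these modified problems.

Several ingredients are classical. The modified estimator is a kind of proximal map [10]. Bounding a covariance by the trace of a Jacobian is Stein's idea [13], applied to convex constraints in [8]. For a one-point model, formula (6) below reduces to the known representation of the divergence as an integral of positive parts [12]. Lemma 5 is a version, for the simplex, of the convexity theorem for Bregman Chebyshev sets [2]. Lemma 6 is modelled on Federer's description of the tangent cones of sets of positive reach [6].

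We leave three questions open.

- What is the best value of $C_a$? Partition models with large equal blocks show that $C_a\ge1/2$.
- How does the best $C_a$ behave as $a\to0$?
- How fast does $e(N,\kappa N)$ decay as $\kappa\to1$? Our bounds place it between the first and the third power of $1-\kappa$.

## A Proofs

### A.1 Geometry

Fix positive weights $w_i$ proportional to $\bar p_i$. Put $W=\sum_iw_i$ and $x\cdot z=\sum_iw_ix_iz_i$, and let $\|\cdot\|$ be the associated norm. Functions and inequalities act on vectors coordinatewise. Define
$$S=\{\log(q/\bar p):q\in\mathcal M\cap\Delta^\circ\},\qquad K=\{k\in\mathbb R^N:k\le f\text{ for some }f\in S\}.$$
Every $f\in S$ satisfies $\mathbf 1\cdot e^f=W$, and hence $\mathbf 1\cdot f\le0$. The set $S$ is closed and bounded above, so $K$ is closed.

For $x>0$ put $L(x)=\max_{f\in S}x\cdot f$. The maximizers correspond to the estimates of the target $p_i\propto w_ix_i$. By (1) and the homogeneity of $L$,
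$$\langle D(p\|\bar p)\rangle-\langle D(p\|\mathcal M)\rangle=\mathbb E L(X)/W.\tag{3}$$

If estimates are unique, denote the maximizer by $\hat f(x)$. It is locally bounded with closed graph, hence continuous. The inequalities
$$(x'-x)\cdot\hat f(x)\le L(x')-L(x)\le(x'-x)\cdot\hat f(x')$$
then show that $L$ is differentiable with gradient $\hat f$.

**Lemma 5.** *A model has unique estimates if and only if $K$ is convex.*

*Proof.* Suppose that $K$ is convex and that $f\ne f'$ are both optimal for $x>0$. Their midpoint $k$ satisfies $\mathbf 1\cdot e^k<W$. So some point of $S$ dominates $k$ and differs from it. That point is strictly better than $f$, a contradiction.

Conversely, assume uniqueness, and let $z$ lie in the convex hull of $K$. Then $L(x)\ge x\cdot z$ for all $x>0$. For $\varepsilon>0$, the function
$$L(x)-x\cdot z-\varepsilon\,\mathbf 1\cdot\log x$$
therefore attains its minimum on $\{x>0:\mathbf 1\cdot x=W\}$. At the minimizer, $\hat f(x)-z-\varepsilon/x=\mu\mathbf 1$ for some $\mu$. Taking the product with $x$ gives $\mu\ge-\varepsilon$. Thus $z-\varepsilon\mathbf 1\le\hat f(x)$, and so $z-\varepsilon\mathbf 1\in K$. Since $K$ is closed, $z\in K$. ∎

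From now on $\mathcal M$ has unique estimates and dimension at most $d$. For $f\in S$, let $\mathcal T_f$ be the set of limits of sequences $(f^n-f)/\varepsilon_n$ with $f^n\in S$ and $\varepsilon_n\downarrow0$. Let $V_f$ be its linear span. If $f=\hat f(y)$, then $y\cdot g\le0$ for all $g\in\mathcal T_f$.

**Lemma 6.** *For all $f,f'\in S$ there is $g\in\mathcal T_f$ with $g\ge f'-f$. Moreover, $\dim V_f\le d$.*

*Proof.* The normalization of $S$ gives $e^f\cdot(f'-f)\le0$ for $f'\in S$, and $e^f\cdot g=0$ for $g\in\mathcal T_f$.

Let $\mathcal C$ be the closed convex cone generated by $K-f$, and let $c\in\mathcal C$. Since $K$ is convex, there are $k^\varepsilon\in K$ with $(k^\varepsilon-f)/\varepsilon\to c$ as $\varepsilon\downarrow0$. Choose $f^\varepsilon\in S$ with $f^\varepsilon\ge k^\varepsilon$. The vectors $g^\varepsilon=(f^\varepsilon-f)/\varepsilon$ are bounded below and satisfy $e^f\cdot g^\varepsilon\le0$, so they are bounded. Each limit point $g$ lies in $\mathcal T_f$ and satisfies $g\ge c$. Taking $c=f'-f$ proves the first claim.

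If $e^f\cdot c=0$, every limit point equals $c$. Hence $\mathcal T_f=\{c\in\mathcal C:e^f\cdot c=0\}$ is a convex cone, and
$$\operatorname{dist}(f+\varepsilon g,S)=o(\varepsilon)\qquad(g\in\mathcal T_f).$$
This estimate is uniform on compact sets, since the left side divided by $\varepsilon$ is $1$-Lipschitz in $g$.

Choose a closed ball $U\subseteq\mathcal T_f$ of dimension $\dim V_f$. For $g\in U$ consider the target $p\propto\bar p\,e^{f+\varepsilon g}$, whose normalizing constant is $1+O(\varepsilon^2)$. It stays in a compact part of $\Delta^\circ$ and lies within $o(\varepsilon)$ of $\mathcal M$. Therefore $D(p\|\mathcal M)=o(\varepsilon^2)$. By Pinsker's inequality its estimate lies within $o(\varepsilon)$ of $p$, that is,
$$\hat f(e^{f+\varepsilon g})=f+\varepsilon g+o(\varepsilon)\quad\text{uniformly for }g\in U.$$
The left side is a continuous map $U\to S$, and the diameters of its fibres tend to zero uniformly as $\varepsilon\to0$. Alexandroff's theorem gives $\dim U\le d$. ∎

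*Proof of Theorem 4.* Take $\bar p=u$ and $f=\hat f(\mathbf 1)$, and let $q$ be the corresponding distribution. Consider the polytope $\{p\in\Delta:p-u\perp V_f\}$. For $p$ in this polytope and $f'\in S$, Lemma 6 gives
$$p\cdot(f'-f)\le p\cdot g=u\cdot g\le0.$$
So $q$ is the estimate of every positive point of the polytope.

We finish as in [11]. Each vertex has at most $d+1$ nonzero entries, and thus entropy at most $\log(d+1)$. Since $u$ is an average of vertices, some vertex $p$ satisfies $-\sum_ip_i\log q_i\ge-\sum_iu_i\log q_i\ge\log N$. Then $D(p\|q)\ge\log\frac N{d+1}$. Approach this vertex by positive points of the polytope. ∎

### A.2 The modified estimator

By (3), it remains to bound $\mathbb EL(X)$. We make two reductions.

*We may assume that the $X_i$ all have shape $a$, that $1\le w_i\le2$, and that $W=\alpha/a$.* Start with $w_i=\alpha_i/a$. Replace state $i$ by $n_i=\lfloor w_i\rfloor$ copies of weight $w_i/n_i$, repeating the coordinate $f_i$. This preserves uniqueness and dimension. Give the copies independent gamma variables of shape $a$ and mean one. Their average has shape $n_ia\le\alpha_i$. If $Y,Y'$ are independent standard gamma variables of shapes $n_ia$ and $\alpha_i-n_ia$, then
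$$\mathbb E\Big[\frac Y{n_ia}\,\Big|\,Y+Y'\Big]=\frac{Y+Y'}{\alpha_i}.$$
Since $L$ is convex, the replacement can only increase $\mathbb EL(X)$. For the uniform prior, with $a=1$, nothing changes and $w_i=1$.

*We may assume that $S$ is compact.* For large $M$, replace $S$ by $S\cap[-M,\infty)^N$. This set has the same downward closure as the convex set $K\cap[-M,\infty)^N$, so it has unique estimates by Lemma 5. The corresponding functions $L$ increase to the original one as $M\to\infty$. All our bounds are independent of $M$, so monotone convergence applies.

Fix $\varepsilon>0$. For $x>0$ and $t\ge0$ define
$$\Phi_t(x)=\max_{f\in S}\sum_iw_i\Big[\int_0^{f_i}(x_i-te^s)_+\,ds+\varepsilon f_i\Big].\tag{4}$$
Then $\Phi_0(x)=L(x+\varepsilon\mathbf 1)\ge L(x)-\varepsilon MW$. It therefore suffices to bound $\mathbb E\Phi_0(X)$ independently of $\varepsilon$.

**Lemma 7.** *For $t>0$ the maximizer $f$ in (4) is unique. The vector $v=te^f$ is a Lipschitz function of $x$, satisfies $\mathbf 1\cdot v=tW$, and has the following properties.*

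1. *If $x_i\le v_i(x)$, then $v$ does not change when $x_i$ moves within $(0,v_i(x)]$.*
2. *The coordinate $v_i$ is nondecreasing and $1$-Lipschitz in $x_i$.*
3. *Almost everywhere, $\sum_i\partial_iv_i\le d$.*

*Proof.* The objective in (4) is concave and strictly increasing in each coordinate, and $K$ is convex. Hence $f\in S$ is a maximizer if and only if
$$f=\hat f(y),\qquad y=\varepsilon\mathbf 1+(x-te^f)_+.\tag{5}$$

Let $(x,f,y)$ and $(x',f',y')$ satisfy (5). Put $k=(f+f')/2$ and choose $m\in S$ with $m\ge k$. Then
$$\mathbf 1\cdot(e^m-e^k)=\tfrac12\|e^{f/2}-e^{f'/2}\|^2.$$
By compactness, $\mathbf 1\cdot(m-k)\ge c\|f-f'\|^2$ for some $c>0$ depending only on $S$ and the weights. Use $y\cdot f\ge y\cdot m$, $y\ge\varepsilon\mathbf 1$ and $y'\cdot f'\ge y'\cdot f$ to obtain
$$2\varepsilon c\|f'-f\|^2\le(y'-y)\cdot(f'-f)\le\|x'-x\|\,\|f'-f\|.$$
The second inequality holds because $(x_i-te^{f_i})_+$ is $1$-Lipschitz in $x_i$ and nonincreasing in $f_i$. This proves uniqueness and the Lipschitz property. Property 1 follows because the stated move preserves (5).

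Consider a point where $f$ and $y$ are differentiable, and let $I=\{i:x_i>v_i\}$. For $i\notin I$ we have $\partial_iv_i=0$ by property 1. For these $i$ the derivative of $y_i$ also vanishes, since $y_i$ is at its minimum value.

Differentiate in a direction $z$ supported on $I$, and denote derivatives by dots. Since $(y'-y)\cdot(f'-f)\ge0$,
$$0\le\dot y\cdot\dot f=\sum_{i\in I}\frac{w_i}{v_i}(z_i-\dot v_i)\dot v_i .$$
Thus $P=(\partial_jv_i)_{i,j\in I}$ satisfies $(Pz,Pz)\le(z,Pz)$ in the inner product with weights $w_i/v_i$. So $P$ is a contraction whose diagonal entries lie in $[0,1]$. This gives property 2 on almost every line, and on every line by continuity.

Finally, $\dot f\in V_f$, so $P$ has rank at most $d$ by Lemma 6. A contraction of rank at most $d$ has trace at most $d$. ∎

The derivative in $t$ of the integral in (4) is $[(x_i-te^{f_i})_+-(x_i-t)_+]/t$, which is bounded uniformly on $S$. So $t\mapsto\Phi_t(x)$ is Lipschitz. Where it is differentiable, its derivative is that of the objective at the maximizer. Hence
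$$\Phi_0(x)=\Phi_T(x)+\int_0^T\sum_iw_i\big[(x_i-t)_+-(x_i-v_i)_+\big]\frac{dt}t,\tag{6}$$
where $v$ depends on $t$ and $x$.

For $t\ge e^M\max_ix_i$ the integrand vanishes and $\Phi_t(x)\le0$. In particular, expectation and integration in (6) may be interchanged, also for $T=\infty$.

Below, $\mathbb E_i$ denotes expectation over $X_i$ with the other coordinates fixed, and $\delta_i=\mathbb E_i\,\partial_iv_i$. By Lemma 7, $\delta_i\ge0$ and $\sum_i\mathbb E\delta_i\le d$ for every $t$.

### A.3 Proof of Theorem 2

Here the $X_i$ are standard exponential variables and $w_i=1$. Fix $t$ and the coordinates other than $x_i$, and let $v_i^0$ be the value of $v_i$ for small $x_i$. By property 1, $v_i=v_i^0$ for $x_i\le v_i^0$, and $v_i<x_i$ for $x_i>v_i^0$. Integration by parts gives
$$\mathbb E_iv_i=v_i^0+\delta_i,\qquad\mathbb E_i(X_i-v_i)_+=e^{-v_i^0}-\delta_i.$$

Put $\delta=\frac1N\sum_i\mathbb E\delta_i\le\kappa$. Since $\sum_iv_i=tN$, the average of the numbers $\mathbb Ev_i^0$ is $t-\delta$. Jensen's inequality yields
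$$m(t):=\frac1N\sum_i\mathbb E(X_i-v_i)_+\ge e^{\delta-t}-\delta.$$
The right side is always at least $1-t$, and it decreases in $\delta$ for $\delta\le t$. Hence $m(t)\ge(e^{\kappa-t}-\kappa)_+$ for $t\ge\kappa$. Now (6) gives
$$\frac{\mathbb E\Phi_0(X)}N\le\int_0^\infty\big[e^{-t}-m(t)\big]\frac{dt}t\le\int_0^\infty\big[e^{-t}-(1-t)_+\big]\frac{dt}t-B(\kappa)=1-\gamma-B(\kappa).$$
Together with (2) and (3), this proves the main inequality.

Keeping only the range $\kappa\le t\le1$ in the definition of $B$ gives
$$B(\kappa)\ge\int_0^{1-\kappa}(e^{-s}-1+s)\,ds\ge\frac{(1-\kappa)^3}8.$$
For small $\kappa$, split the integrals at $\kappa$ and at $t_*=\kappa-\log\kappa$. This gives
$$1-\gamma-B(\kappa)=\kappa\int_\kappa^{t_*}\frac{1-e^{-t}}t\,dt+O(\kappa)=\kappa\log t_*+O(\kappa).\qquad∎$$

### A.4 Proof of Theorem 1

The factor $\log\log(1/\kappa)$ above comes from large $t$. To remove it we stop at $T=1$ in (6) and bound $\mathbb E\Phi_1$ directly. This requires control of finite changes of one coordinate.

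Let $t=1$, and fix $0<\eta<1<b$. Call a state $i$ *regular* at $x$ if $\eta\le v_i\le b$ and $x_i-v_i\ge1$. For regular $i$ put
$$r_i(x)=\sup_{\tau>0}\frac{v_i(x+\tau e_i)-v_i(x)}{(1+\tau)^3},$$
where $e_i$ is the $i$th coordinate vector. Put $r_i(x)=0$ otherwise.

**Lemma 8.** *For every $x>0$ we have $\sum_ir_i(x)\le C(\eta,b)\,d$.*

*Proof.* Let $J$ be the set of regular states, and let $|\cdot|$ be the unweighted Euclidean norm on $\mathbb R^J$. Let $\ell_i$ be the diagonal entries of the orthogonal projection onto the restriction of $V_f$ to $J$. Then $\sum_{i\in J}\ell_i\le d$, and $g_i\le\sqrt{\ell_i}\,|g_J|$ for $g\in V_f$ and $i\in J$.

Fix $i\in J$ and $\tau>0$. Let $f',v',y'$ belong to $x+\tau e_i$, and put $z=f'-f$. Then $z_i\ge0$ and $y'\cdot z\ge0$. Lemma 6 gives $g\in V_f$ with $g\ge z$ and $y\cdot g\le0$. Hence
$$y\cdot(g-z)\le(y'-y)\cdot z.$$
Put $y''=\varepsilon\mathbf 1+(x-v')_+$. Since $0\le y'-y''\le\tau e_i$, we obtain
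$$\sum_jw_j\big[y_j(g_j-z_j)+(y_j-y_j'')z_j\big]\le2\tau g_i.\tag{7}$$

Every term on the left is nonnegative. For $j\in J$ we have $y_j\ge1$ and
$$|y_j-y_j''|\ge\min(|v_j'-v_j|,1)\ge\tfrac\eta2\min(|z_j|,1).$$
At least one of $|z_j|$ and $g_j-z_j$ is $\ge|g_j|/2$. So the $j$th bracket in (7) is at least $\frac\eta8\min(g_j^2,|g_j|)$. With $R=16\tau/\eta$, it follows that
$$\min(|g_J|^2,|g_J|)\le\sum_{j\in J}\min(g_j^2,|g_j|)\le Rg_i\le R\sqrt{\ell_i}\,|g_J|.$$

If $R^2\ell_i<1$, this gives $|g_J|\le R\sqrt{\ell_i}$. Then $z_i\le g_i\le R\ell_i<1$, and so $v_i'-v_i\le2bR\ell_i$. If $R^2\ell_i\ge1$, then $v_i'-v_i\le\tau\le\tau R^2\ell_i$ by Lemma 7. In both cases $v_i'-v_i\le C(\eta,b)(1+\tau)^3\ell_i$. Summing over $i$ finishes the proof. ∎

Let $\rho$ and $F$ be the density and distribution function of $X_i$. From here on, $C$ denotes constants that depend only on $a$.

*The integral in (6).* We have $(x_i-t)_+-(x_i-v_i)_+\le(v_i-t)1_{\{x_i>t\}}$ and $\sum_iw_i(v_i-t)=0$. So the expectation of the sum in (6) is at most
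$$\sum_iw_i\operatorname{Cov}\big(v_i,1_{\{X_i>t\}}\big)=\sum_iw_i\,\mathbb E\int_0^\infty\partial_iv_i\big|_{x_i=s}\;F(s\wedge t)\big(1-F(s\vee t)\big)\,ds.$$
On $(0,1]$, the functions $F(s)$ and $\rho(s)$ are comparable to $s^a$ and $s^{a-1}$. On $[1,\infty)$ we have $1-F\le C\rho$. Therefore, for $t\le1$,
$$F(s\wedge t)\big(1-F(s\vee t)\big)\le Ct^{\min(a,1)}\rho(s).$$
The expected sum is thus at most $Ct^{\min(a,1)}d$. Its integral against $dt/t$ over $(0,1]$ is at most $Cd$.

*The term $\Phi_1$.* Put $\lambda=\mathbb E(X_1-1)_+\in(0,1)$, and for positive scalars $\xi,\nu$ define
$$\psi(\xi,\nu)=\int_1^\nu\big[(\xi/s-1)_+-\lambda\big]\,ds.$$
Since $\mathbf 1\cdot v=W$ and $\mathbf 1\cdot f\le0$, we have $\Phi_1(x)\le\sum_iw_i\psi(x_i,v_i)$. We use three elementary bounds, the last of which is concavity in $\nu$:
$$\psi(\xi,\nu)\le\xi(\log\xi)_+-\lambda(\nu-1),\tag{8}$$
$$\psi(\xi,\nu)\le2+\log\nu\qquad(\nu\le1\le\xi),\tag{9}$$
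$$\psi(\xi,\nu)\le\big((\xi-1)_+-\lambda\big)(\nu-1).\tag{10}$$

Let $c_0=2+\mathbb E[X_1(\log X_1)_+]$. Choose $b$ with $\lambda(b-3)\ge c_0$. Then choose $\eta\in(0,1)$ with $\mathbb P(1\le X_1\le b)\log(1/\eta)\ge c_0$.

Fix $i$ and the other coordinates. Regard $v_i$ and $r_i$ as functions of $x_i$, and put $\Psi_i=\mathbb E_i\psi(X_i,v_i)$. By (8), $\Psi_i\le c_0$. We claim that
$$\Psi_i\le C(\delta_i+\mathbb E_ir_i).\tag{11}$$
There are four cases.

1. Suppose $v_i(b)<\eta$. Then $v_i<\eta$ on $[1,b]$. Using (9) there and (8) elsewhere gives $\Psi_i\le0$.

2. Suppose $v_i(0+)\ge b-2$. Then (8) gives $\Psi_i\le0$.

3. Suppose $v_i(0+)<b-2$ and $v_i(b)>b-1$. As $v_i$ is $1$-Lipschitz, it rises by at least $1/2$ on $[1/2,b]$. So $\delta_i\ge\frac12\min_{[1/2,b]}\rho$, and $\Psi_i\le c_0\le C\delta_i$.

4. Suppose $\eta\le v_i(b)\le b-1$. Then $i$ is regular whenever $x_i=s\in[b,b+1]$. The first factor in (10) has mean zero, so for each such $s$,
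$$\Psi_i\le\mathbb E_i\Big[\big((X_i-1)_+-\lambda\big)\big(v_i(X_i)-v_i(s)\big)\Big].$$
The event $X_i\le s$ contributes at most $\lambda\int_0^s(\partial_iv_i)\,F\le C\delta_i$, because $F\le C\rho$ on $(0,b+1]$. The event $X_i>s$ contributes at most $\mathbb E[X_1(1+X_1)^3]\,r_i(s)$. Averaging over $s\in[b,b+1]$ with weight $\rho$ gives (11).

Summing (11) over $i$ and applying Lemmas 7 and 8 gives $\mathbb E\Phi_1(X)\le Cd$. By (6), $\mathbb E\Phi_0(X)\le Cd$. Since $W=\alpha/a$, the first claim of Theorem 1 follows from (3).

The symmetric statements follow from (2), together with $D(p\|\mathcal M)\le D(p\|u)$ when $u\in\mathcal M$. ∎

*Proof of Corollary 3.* The lower bound is Theorem 1. For the upper bound, take the partition model with $d$ singletons and one further block. It has dimension $d$ and unique estimates. By [9, Theorem 4], its expected error is
$$\frac{N-d}N\big(1-h(N-d)+\log(N-d)\big)\le(1-\gamma)\Big(1-\frac dN\Big).$$
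These two bounds give the first equivalence. The upper bound and Theorem 2 give the second. ∎
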